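# Discrete Reflow Does Not Factorize: Sharp Limits via Zero-Noise Markovian Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow retrains a flow model on the noise–data pairs that the model itself generates. In Euclidean space, it provably straightens trajectories, which makes one-step generation possible. Its discrete counterpart was proposed to remove the factorization error of parallel decoding, measured by conditional total correlation, and each round has been claimed to decrease this error. We show that the error need not decrease and need not vanish. We identify discrete reflow with Iterative Markovian Fitting at zero noise, characterize its fixed points, and prove that it makes the interpolant *Markovian* at the average rate $O(\log K/K)$ over $K$ rounds. Markovian interpolants need not factorize. For a product source, the error of every fixed point is at most that of the independent coupling, and this bound is sharp. For every alphabet size, there are targets on which reflow ends up with almost all of that error from *every* starting coupling, including one whose error is exponentially small. For binary data and almost every target, no fixed point has zero error. Finally, the first round can increase the error even with exact posteriors, exact simulation, a uniform source and the independent coupling.

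## 1 Introduction

Discrete flow and diffusion models are used to generate text (Lou et al., 2024; Gat et al., 2024), image tokens (Chang et al., 2022) and proteins (Campbell et al., 2024). Their main computational appeal is that one network evaluation can update many tokens.

We study the *few-step* regime. Tokens updated together are drawn independently, so a large step loses the dependence between them. This **factorization error** is measured by conditional total correlation (Liu et al., 2025; Yoo et al., 2025), and it depends on how noise and data are paired during training. A good pairing has **two** properties: *it has the correct marginals*, and *the data tokens are nearly independent given the noise*.

In Euclidean space, good pairings come from **reflow** (Liu et al., 2023). One fits a flow, pairs each noise sample with the output of the flow, and repeats. Marginals are preserved, and the deviation from straight trajectories is $O(1/K)$ on average over $K$ rounds. The argument does not carry over to discrete flows, whose trajectories are random (Haxholli et al., 2024).

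**Rectified Discrete Flow** (ReDi; Yoo et al., 2025) applies the same recipe to discrete models and reports better few-step generation. Theorem 1 of that paper states that a round never increases conditional total correlation. The argument relies on a data-processing inequality for the map that fits a model to a coupling and then decodes. This map is nonlinear, so the inequality is an additional hypothesis. The basic question therefore remains: *does discrete reflow remove the factorization error, and if not, what does it achieve?* **Our contributions:**

1. **Dynamics.** We prove that discrete reflow drives the interpolant towards a Markov process, at an explicit rate and for arbitrary marginals. Its fixed points are characterized by a rank-one condition (§3.1).
2. **Factorization I.** We disprove monotonicity from the standard initialization, both for exact simulation and for every number $N\ge2$ of sampling steps (§3.2).
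3. **Factorization II.** We determine the worst-case long-run error, which equals that of the independent coupling. For generic binary targets, we show that the error cannot tend to zero (§3.2).

**Notations.** The alphabet $V$ has $q\ge2$ letters, and $\Omega=V^d$ with $d\ge2$. A word $x$ has letters $x^i$, and $x^{-i}$ omits position $i$. The Hamming distance is $\rho$, and words at distance one are *adjacent*. We set $[x,y]=\prod_i\{x^i,y^i\}$. The couplings of a source $\mu$ and a target $\nu$ form the set $\Pi(\mu,\nu)$. We write $H$ for entropy, $I$ for mutual information and $h$ for binary entropy. Logarithms are natural.

## 2 Background

We recall discrete flow matching in §2.1, the factorization error in §2.2, discrete reflow in §2.3 and Iterative Markovian Fitting in §2.4.

### 2.1 Discrete Flow Matching

Let $(X,Y)\sim\pi\in\Pi(\mu,\nu)$, and let $T_1,\dots,T_d$ be independent uniform times in $(0,1)$, independent of $(X,Y)$. The standard **interpolant** (Campbell et al., 2024; Gat et al., 2024) is
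$$X_t^i=X^i\ \text{ for }t<T_i,\qquad X_t^i=Y^i\ \text{ for }t\ge T_i .$$
Denote its path law by $P_\pi$ and its time marginals by $p_t$. If $z'$ is obtained from $z$ by changing letter $i$ to $a\ne z^i$, the flux and the rate from $z$ to $z'$ are
$$J_t(z,z')=\Pr(X^i=z^i,\,Y^i=a,\,X_t^{-i}=z^{-i}),\qquad u_t(z,z')=\frac{J_t(z,z')}{p_t(z)}=\frac{\Pr(Y^i=a\mid X_t=z)}{1-t}.\tag{1}$$
A perfectly trained model is the Markov chain $(Z_t)$ with rates $u_t$ and marginals $p_t$. We denote its law by $M_\pi$ and construct it in Appendix B.1.

### 2.2 Factorization Error

A one-step model draws each letter independently from $\Pr(Y^i=\cdot\mid X)$. The expected KL divergence of $\pi(\cdot\mid X)$ from this product is the **conditional total correlation**
$$\mathrm{TC}(\pi)=\sum_iH(Y^i\mid X)-H(Y\mid X).$$
For the independent coupling, it equals $\mathrm{TC}(\nu):=\sum_iH(Y^i)-H(Y)$.

### 2.3 Discrete Reflow and Its $N$-Step Version

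**Discrete reflow** is the iteration
$$\pi_{k+1}=\mathcal R\pi_k,\qquad \mathcal R\pi:=\text{the law of }(Z_0,Z_1)\text{ under }M_\pi .$$
It preserves both marginals. In practice, the chain is simulated in $N$ parallel steps. At time $t=n/N$ and state $z$, each position is independently resampled from $\Pr(Y^i=\cdot\mid X_t=z)$ with probability $1/(N-n)$. We denote the resulting coupling by $\mathcal R_N\pi$. This is the ReDi update with exact posteriors.

### 2.4 Iterative Markovian Fitting (IMF)

IMF (Shi et al., 2023; Peluchetti, 2023) alternates between two operations. The first joins the endpoints of a coupling by bridges of a reference Markov process. The second replaces the result by a Markov process with the same time marginals. On finite spaces with a nondegenerate reference, IMF converges to the unique Schrödinger bridge (Kim et al., 2024; Ksenofontov & Korotin, 2025). The proofs track the KL divergence to that bridge.

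## 3 Zero-Noise Markovian Fitting

In §3.1 we find the quantity that discrete reflow drives to zero. In §3.2 we derive the consequences for the factorization error. Appendix B contains all proofs.

### 3.1 Discrete Reflow Is Zero-Noise IMF

Consider the walk that jumps to each adjacent word at rate $\epsilon$. As $\epsilon\to0$, its bridges become the interpolants of §2.1 (Léonard, 2016). Discrete reflow is thus IMF with the bridges of a vanishing noise level.

In this limit there can be many fixed points, and the KL divergence to each of them can be infinite. We instead track the **transport cost** and the **Markov defect**,
$$C(\pi)=\mathbb E\,\rho(X,Y),\qquad D(\pi)=\mathrm{KL}(P_\pi\,\|\,M_\pi).$$
A round approximately decreases the entropic transport objective $C\log(1/\epsilon)-H$ for all small $\epsilon$ simultaneously.

**Lemma 3.1 (Entropy balance).** *Let $\pi'=\mathcal R\pi$. Then $C(\pi')\le C(\pi)$, and for every $\epsilon\in(0,1]$,*
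$$D(\pi)\le H(\pi')-H(\pi)+\big(C(\pi)-C(\pi')\big)\log\frac1\epsilon+dq\epsilon.\tag{2}$$

In particular, a round that changes the coupling without lowering its cost must *increase* its entropy.

Let $\mathrm{Fix}\subset\Pi(\mu,\nu)$ be the set of fixed points of $\mathcal R$. We say that a property holds **for almost all $k$** if it fails for only $O(\log K)$ indices $k<K$. The implied constant may depend on the instance and on the property.

**Theorem 3.2 (Fixed points and rate).** *Let $\mu$, $\nu$ and $\pi_0\in\Pi(\mu,\nu)$ be arbitrary.*

1. *The following are equivalent: (a) $\mathcal R\pi=\pi$; (b) $D(\pi)=0$; (c) for every $z\in\Omega$, the matrix*
$$G_z(x,y)=\pi(x,y)\,\mathbf 1\{z\in[x,y]\}$$
*has rank at most one.*
2. *For every $K\ge1$,*
$$\frac1K\sum_{k<K}D(\pi_k)\le\frac{d\,\big(1+\log(q^2K)\big)}{K}.$$
3. *The set $\mathrm{Fix}$ is nonempty and compact. Each of its neighborhoods contains $\pi_k$ for almost all $k$.*

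Condition (c) says that $X$ and $Y$ are independent given $X_t$. For the Euclidean interpolant $(1-t)X+tY$, this independence forces both endpoints to be functions of $X_t$. For the discrete interpolant it does not, which is why the two versions of reflow behave differently.

### 3.2 Analysis of the Factorization Error in Various Cases

We begin with a single round.

**Theorem 3.3 (The error can increase).** *Let $\pi_0=\mu\otimes\nu$.*

1. *Fix $r\in(0,1)$. Let $\mu$ be uniform on $\{\pm1\}^d$ and let $\nu(y)=2^{-d}(1+r\prod_iy^i)$. For all sufficiently large $d$,*
$$\mathrm{TC}(\mathcal R\pi_0)>\mathrm{TC}(\pi_0).$$
*For each such $d$, the same holds for $\mathcal R_N$ when $N$ is sufficiently large.*
2. *Let $V=\{\mathrm{mask},\pm1\}$, and let $\mu$ be the point mass at the fully masked word. For every $d\ge3$, there is a target with support $\{\pm1\}^d$ such that, for every $N\ge2$,*
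$$\mathrm{TC}(\pi_0)\le2\log2,\qquad \mathrm{TC}(\mathcal R_N\pi_0)\ge\frac{d-2}{64N^2}-\log2 .$$

A weaker guarantee does hold in the long run, whatever the initialization.

**Theorem 3.4 (Upper bound).** *Let $\mu$ be a product measure and $\pi\in\mathrm{Fix}$. Then*
$$\mathrm{TC}(\nu)-\mathrm{TC}(\pi)=\sum_iI(Y^i;X^{-i})+\Big[H(X\mid Y)-\sum_iH(X^i\mid X^{-i},Y)\Big]\ \ge0.\tag{3}$$
*Hence, for every $\pi_0$ and $\gamma>0$, we have $\mathrm{TC}(\pi_k)\le\mathrm{TC}(\nu)+\gamma$ for almost all $k$.*

**Main result.** The upper bound cannot be improved by any constant factor, even with a uniform source and the best initialization. Let $0,1\in V$ and $d=2m$. Let $B_1,\dots,B_m$ be independent bits with $\Pr(B_j=0)=\eta$, and let $\nu_\eta$ be the law of
$$Y=(B_1,B_1,B_2,B_2,\dots,B_m,B_m).$$
Its total correlation $\mathrm{TC}(\nu_\eta)=m\,h(\eta)$ is linear in $d$.

**Theorem 3.5 (Reflow does not factorize).** *For every $q\ge2$ and $\gamma>0$, there is $\eta\in(0,1/2)$ such that the following hold for every even $d$, the uniform source and the target $\nu_\eta$.*

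1. *Starting from the independent coupling, $\mathrm{TC}(\pi_k)\ge(1-\gamma)\,\mathrm{TC}(\nu_\eta)$ for every $k\ge0$.*
2. *Starting from any coupling, $\liminf_k\mathrm{TC}(\pi_k)\ge(1-\gamma)\,\mathrm{TC}(\nu_\eta)$.*
3. *Some coupling of these marginals has $\mathrm{TC}(\pi)\le d\,2^{-d/2}$.*

By parts 2 and 3, reflow can turn an exponentially small error into a linear one.

*Proof idea.* The pair $00$ is much more frequent in the noise than in the data, so most trajectories that visit it must leave it. A Markov chain gives the same small chance of staying to all trajectories in the same state. The noise therefore cannot predict which pairs will end at $00$. ∎

Failure to reach zero error is also typical.

**Theorem 3.6 (Generic targets).** *Let $\mu$ and $\nu$ have full support, with $\mu$ a product measure. Assume that:*

- *$\nu$ is not a product measure;*
- *$\mu(A)\ne\nu(A)$ for every nonempty proper subset $A\subset\Omega$;*
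- *either $q=2$, or no two words in $\{z:\nu(z)\ge\mu(z)\}$ are adjacent.*

*Then $c:=\min_{\mathrm{Fix}}\mathrm{TC}>0$. From every starting coupling, $\mathrm{TC}(\pi_k)\ge c/2$ for almost all $k$.*

The first two assumptions exclude a Lebesgue-null set of targets. The theorem therefore covers almost every binary target. For any $q$, it covers almost every target sufficiently close to a law supported on a code of minimum distance at least two.

**General conjecture.** *We expect the whole sequence $(\pi_k)$ to converge. We do not prove this, and none of our results uses it.*

**Related works and our novelty.** The closest work is Yoo et al. (2025), which introduced the procedure and evaluated it by conditional total correlation. Theorem 3.3 shows that its monotonicity statement needs additional assumptions, and Theorems 3.4–3.6 describe the error that remains.

The telescoping argument in Theorem 3.2 follows Liu et al. (2023). Our proof of Lemma 3.1 uses a form of the Pythagorean identity for Markovian projections (Shi et al., 2023; Kim et al., 2024). The link between jump counts and transport cost appears in Léonard (2016) and Haxholli et al. (2024). Existing finite-state IMF guarantees, including the exponential rate of Sokolov & Korotin (2025), need a nondegenerate reference. Léonard (2016) studies the zero-noise limit of the Schrödinger bridge itself. That limit is an optimal transport plan, whereas a fixed point of reflow need not be (§4.2). For fixed points and limit points in Euclidean space, see Hertrich et al. (2025) and Chambolle & Hertrich (2026).

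## 4 Analytical Illustrations

The following two examples can be solved by hand.

### 4.1 Two Equal Bits

Let $\mu$ be uniform on $\{0,1\}^2$, let $\nu$ be uniform on $\{00,11\}$, and start from $\mu\otimes\nu$. By symmetry, $01$ and $10$ always split evenly between the two targets, while $00$ and $11$ go to the opposite word with some probability $e_k$. Thus
$$C(\pi_k)=\tfrac12+e_k,\qquad \mathrm{TC}(\pi_k)=\tfrac12\big(\log2+h(e_k)\big).$$
By Lemma 3.1, $e_k$ is nonincreasing. By Theorem 3.2, the limiting coupling is a fixed point. Since $G_{01}$ has rank two whenever $e>0$, we get $e_k\to0$.

Reflow therefore removes exactly half of the error. The coupling $Y=(X^1,X^1)$ is a fixed point with the same limiting cost and zero error, but reflow does not find it.

### 4.2 A Suboptimal Fixed Point

Let $\mu$ be uniform on $\{000,111\}$ and $\nu$ uniform on $\{011,100\}$. For the independent coupling, each $G_z$ is supported on one row or one column. This coupling is therefore fixed. Its cost is $3/2$, while the optimal cost is $1$.

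## A Discussion

**Potential impact.** Our results are consistent with the reported gains of discrete reflow. Identity (3) gives the gain at a fixed point, and in §4.1 it is a factor of two. However, additional rounds cannot guarantee accurate one-step generation, and they can damage a good coupling. A guarantee for all targets requires changing the interpolant, the update or the factorized decoder.

**Limitations.** The long-run results assume exact posteriors and exact simulation. We do not determine the long-run behavior of $\mathcal R_N$ for fixed $N$, which also changes the target marginal. Theorems 3.2(3), 3.4 and 3.6 allow $O(\log K)$ exceptional rounds, although Theorem 3.5 does not. Theorem 3.5(2) gives no bound on the number of rounds, and Theorem 3.6 gives no estimate of $c$. The increase proved in Theorem 3.3(1) is small.

## B Theoretical Analysis

The proofs are arranged as follows.

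**1)** Appendix B.1 computes the path densities and proves Lemma 3.1.

**2)** Appendix B.2 deduces Theorem 3.2.

**3)** Appendix B.3 analyzes the two counterexamples of Theorem 3.3.

**4)** Appendices B.4–B.6 use the rank-one condition to prove Theorems 3.4–3.6.

### B.1 Analysis of One Round

**Construction of $M_\pi$.** For $0<t<1$, the support of $p_t$ is the union of the sets $[x,y]$ with $\pi(x,y)>0$. On this support, the rates (1) are continuous in $t$, and $p_t$ solves their forward equation. The chains on the intervals $[s,1-s]$, started from $p_s$, are therefore consistent. They define a chain on $(0,1)$.

The laws $P_\pi$ and $M_\pi$ have the same marginals and the same fluxes. Under either law, the expected number of jumps is
$$\int_0^1\sum_{z,z'}J_t(z,z')\,dt=C(\pi)\le d.\tag{4}$$
Thus the endpoints $Z_0,Z_1$ exist almost surely and have laws $\mu,\nu$.

**Densities.** Consider paths $\omega$ with a finite number $n(\omega)$ of jumps between adjacent words. Let $\Lambda$ be counting measure on the sequence of visited words times Lebesgue measure on the ordered jump times.

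The density of $P_\pi$ with respect to $\Lambda$ is $\pi(\omega_0,\omega_1)$ if no position jumps twice, and zero otherwise. The density of $M_\pi$ is
$$f(\omega)=\mu(\omega_0)\prod_{\text{jump times }t}u_t(\omega_{t-},\omega_t)\;\exp\Big(-\int_0^1\sum_{z'}u_t(\omega_t,z')\,dt\Big).$$
This follows from the usual formula on $[s,1-s]$ by letting $s\to0$.

**Lemma B.1.** *We have $D(\pi)=-\mathbb E_{M_\pi}\log f-H(\pi)$. The function $D$ is finite and continuous on $\Pi(\mu,\nu)$.*

*Proof.* The expectation of $\log f$ depends only on marginals and fluxes. Under both $P_\pi$ and $M_\pi$, it equals
$$-H(\mu)+\int_0^1\sum_{z,z'}J_t\log u_t\,dt-C(\pi).$$
Since $J_t=p_tu_t\le1$ and $u_t\le1/(1-t)$,
$$|J_t\log u_t|\le1+\log\frac1{1-t}.\tag{5}$$
So all terms are absolutely integrable, and
$$D(\pi)=-H(\pi)-\mathbb E_{P_\pi}\log f=-H(\pi)-\mathbb E_{M_\pi}\log f.$$

For fixed $t$, the quantity $J_t\log u_t=p_tu_t\log u_t$ is continuous in $\pi$. This includes points where $p_t=0$, because $u_t$ stays bounded. Dominated convergence and (5) give the continuity of $D$. ∎

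*Proof of Lemma 3.1.* Every path satisfies $\rho(\omega_0,\omega_1)\le n(\omega)$. With (4), this gives $C(\pi')\le C(\pi)$.

Let $\mathsf A$ be the adjacency matrix of $\Omega$. Under the measure $\epsilon^{n(\omega)}\Lambda(d\omega)$, the paths from $x$ to $y$ have total mass
$$K_\epsilon(x,y)=\sum_{n\ge0}\frac{\epsilon^n\mathsf A^n(x,y)}{n!}=\prod_ik_\epsilon(x^i,y^i).$$
For letters $a\ne b$,
$$k_\epsilon(a,a)=\frac{e^{(q-1)\epsilon}+(q-1)e^{-\epsilon}}q\le e^{q\epsilon},\qquad k_\epsilon(a,b)=\frac{e^{(q-1)\epsilon}-e^{-\epsilon}}q\le\epsilon\, e^{q\epsilon}.$$
Hence $K_\epsilon(x,y)\le\epsilon^{\rho(x,y)}e^{dq\epsilon}$.

The function
$$g(\omega)=\frac{\pi'(\omega_0,\omega_1)\,\epsilon^{n(\omega)}}{K_\epsilon(\omega_0,\omega_1)}$$
is a probability density with respect to $\Lambda$. Gibbs' inequality and (4) yield
$$-\mathbb E_{M_\pi}\log f\le-\mathbb E_{M_\pi}\log g\le H(\pi')+C(\pi)\log\frac1\epsilon-C(\pi')\log\frac1\epsilon+dq\epsilon .$$
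Lemma B.1 now gives (2). ∎

### B.2 Proof of Theorem 3.2

**Fixed points.** If $\mathcal R\pi=\pi$, letting $\epsilon\to0$ in (2) gives $D(\pi)=0$. If $D(\pi)=0$, then $P_\pi=M_\pi$, so $\mathcal R\pi=\pi$. Thus (a) and (b) are equivalent.

Assume (b). Then $X$ and $Y$ are independent given $X_{1/2}$. Moreover,
$$\Pr(X=x,\,X_{1/2}=z,\,Y=y)=2^{-\rho(x,z)}\,G_z(x,y)\,2^{-\rho(z,y)} .$$
Rescaling rows and columns preserves rank, so (c) follows.

Assume (c). Condition the interpolant on its history up to time $t$, starting at $x$ and currently at $z$. The conditional law of $Y$ is proportional to $G_z(x,y)(1-t)^{\rho(z,y)}$. By (c), this law depends only on $z$ and $t$. Given $Y$, the remaining jumps occur at independent uniform times in $(t,1)$. The interpolant is therefore Markov with the rates (1), which proves (b).

**Rate.** Sum (2) over $k<K$ with $\epsilon=1/(qK)$. Every coupling has entropy between $H(\mu)$ and $H(\mu)+d\log q$, and cost between $0$ and $d$. Hence
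$$\sum_{k<K}D(\pi_k)\le d\log q+d\log(qK)+d .$$

**Approach to $\mathrm{Fix}$.** The function $D$ is continuous on a compact set and has infimum zero. So $\mathrm{Fix}=\{D=0\}$ is nonempty and compact. Outside any open neighborhood of $\mathrm{Fix}$, the function $D$ has a positive lower bound. The last display then allows only $O(\log K)$ iterates outside that neighborhood. ∎

### B.3 Proof of Theorem 3.3

**Part 1: rates.** Write $\chi(z)=\prod_iz^i$. For adjacent $z,z'$, formula (1) gives
$$p_t(z)=2^{-d}\big(1+rt^d\chi(z)\big),\qquad J_t(z,z')=2^{-d-1}\big(1-rt^{d-1}\chi(z)\big).$$
When $\chi(z)=\sigma$, each position therefore flips at rate
$$u_\sigma(t)=\frac{1-\sigma rt^{d-1}}{2(1+\sigma rt^d)} .$$

From now on, let $(X,Y)=(Z_0,Z_1)\sim\mathcal R\pi_0$ and $W=X^1Y^1$. The letters of $Y$ are uniform, so $H(Y)=H(X)-\mathrm{TC}(\nu)$. Subadditivity of entropy and permutation symmetry give
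$$\begin{aligned}\mathrm{TC}(\mathcal R\pi_0)-\mathrm{TC}(\nu)&=\sum_iH(Y^i\mid X)-H(X\mid Y)\\&\ge d\,\big[H(W\mid X)-H(W\mid Y)\big]=d\,\big[I(W;Y)-I(W;X)\big].\end{aligned}\tag{6}$$
We show that $I(W;Y)$ is at least inverse polynomial in $d$, while $I(W;X)$ is exponentially small.

**Lower bound on $I(W;Y)$.** Define
$$P_\sigma(t)=\tfrac12(1+\sigma rt^d),\qquad m_\sigma(t)=\mathbb E[Z_0^1Z_t^1\mid\chi(Z_t)=\sigma].$$
Every jump changes $\chi$, and only a jump in position $1$ changes $Z_0^1Z_t^1$. Hence
$$(P_\sigma m_\sigma)'=(d-2)u_{-\sigma}P_{-\sigma}m_{-\sigma}-d\,u_\sigma P_\sigma m_\sigma,\qquad P_\sigma'=d\,(u_{-\sigma}P_{-\sigma}-u_\sigma P_\sigma).$$
It follows that
$$m_\sigma'=\beta_\sigma\big[(d-2)m_{-\sigma}-d\,m_\sigma\big],\qquad \beta_\sigma=\frac{1+\sigma rt^{d-1}}{2(1+\sigma rt^d)} .$$
Here $0<\beta_-\le\frac12\le\beta_+\le1$ and $\beta_+-\beta_-\ge rt^{d-1}(1-t)/4$.

With $\Delta=m_--m_+$, the system becomes
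$$m_+'=-2\beta_+m_++(d-2)\beta_+\Delta,\qquad \Delta'=2(\beta_+-\beta_-)m_+-\big(d\beta_-+(d-2)\beta_+\big)\Delta .$$
It starts at $(m_+,\Delta)=(1,0)$ and has nonnegative off-diagonal coefficients. Both variables therefore stay nonnegative, and $m_+\ge e^{-2}$. The damping coefficient of $\Delta$ is at most $2d$, so
$$\Delta(1)\ge\int_{1-1/d}^1e^{-2d(1-t)}\,\frac r2\,t^{d-1}(1-t)\,e^{-2}\,dt\ge\frac r{4e^5d^2}.$$
By Pinsker's inequality,
$$I(W;Y)\ge I(W;\chi(Y))\ge\frac{1-r^2}8\,\Delta(1)^2\ge\frac{r^2(1-r^2)}{128\,e^{10}d^4}.\tag{7}$$

**Upper bound on $I(W;X)$.** The chain is invariant under multiplication by any word with $\chi=1$. Therefore
$$\mathbb E[W\mid X]=\mathbb EW+c_d\,\chi(X),\qquad c_d=\mathbb E\Big[Z_1^1\prod_{i\ge2}Z_0^i\Big].$$
By the Markov property, $c_d=\mathbb E[\phi(Z_{1/2})\prod_{i\ge2}Z^i_0]$ for some function $\phi$ with $|\phi|\le1$.

Let $\tilde Z$ be the stationary chain whose positions flip independently at rate $1/2$. For $t\le1/2$, we have $|u_\sigma-\frac12|\le t^{d-1}$. The two chains can thus be coupled to agree on $[0,1/2]$, except with probability at most $d\int_0^{1/2}t^{d-1}dt=2^{-d}$. By reversibility,
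$$\Big|\mathbb E\Big[\prod_{i\ge2}\tilde Z_0^i\,\Big|\,\tilde Z_{1/2}\Big]\Big|=e^{-(d-1)/2}.$$
Hence $|c_d|\le e^{-(d-1)/2}+2^{1-d}\le2e^{-(d-1)/2}$. Since $|h(a)-h(b)|\le h(|a-b|)$, for $d\ge3$ we get
$$I(W;X)\le h\big(e^{-(d-1)/2}\big).\tag{8}$$

By (7) and (8), the right side of (6) is positive for large $d$.

Finally, the rates are smooth on $[0,1]$, and a step of $\mathcal R_N$ flips each position with probability $u_\sigma(t)/N$. Its transition matrix is an Euler step up to $O(N^{-2})$. So $\mathcal R_N\pi_0\to\mathcal R\pi_0$, and the strict inequality persists for large $N$.

**Part 2.** Draw $Y^1$ uniformly from $\{\pm1\}$, and complete the word as follows.

- With probability $1-1/d$, set $Y^2=Y^1$ and draw the other signs independently and uniformly.
- With probability $1/d$, set $Y^2=-Y^1$ and draw the other signs independently with mean $Y^1/2$.

Both this target and the output $Y'$ of the sampler are invariant under a global sign change. Their total correlations are therefore their KL divergences from the uniform law. By convexity,
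$$\mathrm{TC}(\nu)\le\log2+\tfrac1d\,d\log2=2\log2 .$$

The sampler reveals each position in an independent, uniformly chosen step. It draws the letter from its conditional law under $\nu$, given the letters revealed in earlier steps. Let $E$ be the event that positions $1$ and $2$ are both revealed in the first step and receive opposite signs. Then $\Pr(E)=1/(2N^2)$.

Given $E$ and the first sign, the other $d-2$ signs are independent. Each has a mean of absolute value $(1-1/N)/2\ge1/4$, and hence entropy at most $\log2-1/32$ by Pinsker's inequality. Thus
$$H(Y')\le H(\mathbf 1_E)+H(Y'\mid\mathbf 1_E)\le\log2+d\log2-\frac{d-2}{64N^2}.$$
The claim follows from $\mathrm{TC}(\mathcal R_N\pi_0)=d\log2-H(Y')$. ∎

### B.4 Proof of Theorem 3.4

Condition on $X^{-i}=z^{-i}$ and $Y^i=z^i$. Every compatible pair $(x,y)$ satisfies $z\in[x,y]$, so the conditional law is proportional to a submatrix of $G_z$. By Theorem 3.2, $X^i$ and $Y^{-i}$ are independent given $(X^{-i},Y^i)$.

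Since $\mu$ is a product, it follows that
$$I(Y^i;X)=I(Y^i;X^{-i})+H(X^i)-H(X^i\mid X^{-i},Y).$$
Substituting this into
$$\mathrm{TC}(\nu)-\mathrm{TC}(\pi)=\sum_iI(Y^i;X)-H(X)+H(X\mid Y)$$
gives the identity in (3). The bracket in (3) is a conditional dual total correlation (Han, 1978), and it is nonnegative by the chain rule. The statement about iterates follows from Theorem 3.2(3) and the continuity of $\mathrm{TC}$. ∎

### B.5 Proof of Theorem 3.5

Write $B=(B_1,\dots,B_m)$. For every coupling with target $\nu_\eta$,
$$\mathrm{TC}(\pi)=2\sum_jH(B_j\mid X)-H(B\mid X)\ge H(B\mid X)=H(\pi)-H(\mu).\tag{9}$$
We will use that $h(\eta)\sim\eta\log(1/\eta)$ as $\eta\to0$.

**Part 1.** If a coupling is a product over the $m$ pairs of positions, then by (1) the pairs evolve independently under its chain. Reflow preserves this structure, and $\mathrm{TC}$ is additive over pairs. It is thus enough to bound $H(Z_1\mid Z_0)$ for $d=2$ and an arbitrary input coupling.

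Fix $\tau\in(0,1/4)$ and suppose that $\theta:=q^2\eta/\tau^2\le1/2$. Let $A$ be the event that $Z$ jumps into $00$ during $(1-\tau,1)$. The interpolant makes such a jump only if $Y=00$, and the two processes have the same fluxes. Hence $\Pr(A)\le2\tau\eta$. Define
$$\alpha(x)=\Pr(Z_1=00,\,A^c\mid Z_0=x),\qquad \beta(x)=\Pr(A\mid Z_0=x).$$

On the event defining $\alpha$, the chain stays at $00$ throughout $[1-\tau,1]$. We have $p_{1-\tau}(00)\ge\tau^2/q^2$, so the Markov property gives
$$\alpha(x)\le\Pr(Z_1=00\mid Z_{1-\tau}=00)\le\frac{\eta}{p_{1-\tau}(00)}\le\theta .$$
Also, $\mathbb E\alpha\ge(1-2\tau)\eta$ and $\Pr(\beta>1/2)\le4\tau\eta$. Therefore $\mathbb E[\alpha\,\mathbf 1\{\beta\le1/2\}]\ge(1-4\tau)\eta$. Since $\alpha\le1-\beta$, we obtain
$$H(Z_1\mid Z_0)\ge H(Z_1\mid Z_0,\mathbf 1_A)\ge\mathbb E\Big[\alpha\log\frac{1-\beta}\alpha\Big]\ge(1-4\tau)\,\eta\log\frac{\tau^2}{2q^2\eta}.$$
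With $\tau=1/\log(1/\eta)$, the last expression is $(1-o(1))h(\eta)$ as $\eta\to0$. This proves part 1 for $k\ge1$. The case $k=0$ is immediate.

**Part 2: entropy of a fixed point.** Let $\pi\in\mathrm{Fix}$, set $a=q^{-2}$, and assume $\eta<a/2$. Let $X^{(j)}$ be the $j$-th pair of source letters, and define
$$E_j=\{X^{(j)}=00\},\qquad s_j=\Pr(E_j\mid B_{-j}).$$

Fix a value $b$ of $B_{-j}$ for which $s_j>\eta$. Let $y_0$ and $y_1$ be the target words that agree with $b$ and have $B_j=0$ and $B_j=1$, respectively. The corresponding columns of $G_{y_0}$ are
$$x\mapsto\pi(x,y_0)\qquad\text{and}\qquad x\mapsto\pi(x,y_1)\,\mathbf 1\{x^{(j)}=00\}.$$
The first is nonzero because $\nu_\eta(y_0)>0$. The second is nonzero because $s_j>\eta=\Pr(B_j=0\mid b)$. By Theorem 3.2, they are proportional.

Consequently, given $b$, the event $B_j=0$ implies $E_j$, and $\Pr(B_j=0\mid X,b)$ is constant on $E_j$. This constant must be $\eta/s_j$. Hence
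$$H(B_j\mid X,\,B_{-j}=b)=s_j\,h(\eta/s_j)\ge\eta\log(s_j/\eta).\tag{10}$$

Next we show that $s_j$ is rarely small. For $s\le a/2$,
$$\mathrm{KL}\big(\mathrm{Ber}(s)\,\|\,\mathrm{Ber}(a)\big)\ge\frac{(a-s)^2}{2a}\ge\frac a8 .$$
The source pairs are independent, so
$$\frac a8\sum_j\Pr(s_j\le a/2)\le\sum_jI(\mathbf 1_{E_j};B_{-j})\le\sum_jI(X^{(j)};B)\le I(X;B)\le m\,h(\eta).$$
Combining this with (10) gives
$$H(B\mid X)\ge\sum_jH(B_j\mid X,B_{-j})\ge m\big(1-8q^2h(\eta)\big)\,\eta\log\frac1{2q^2\eta}.\tag{11}$$
For sufficiently small $\eta$, depending only on $q$ and $\gamma$, the right side is at least $(1-\gamma)\,m\,h(\eta)$.

**Part 2: passage to the iterates.** Let $H_*=\min_{\mathrm{Fix}}H$. By (9) and (11), it remains to show that $\liminf_kH(\pi_k)\ge H_*$.

The costs $C(\pi_k)$ converge. Optimizing over $\epsilon$ in (2) therefore gives
$$H(\pi_{k+1})\ge H(\pi_k)+D(\pi_k)-\xi_k,\qquad \xi_k\to0 .$$
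Fix $\delta>0$. The set $S=\{\pi:H(\pi)\le H_*-\delta\}$ is compact and disjoint from $\mathrm{Fix}$, so $D\ge c'$ on $S$ for some $c'>0$.

For all large $k$, we have $\xi_k\le\min(c'/2,\delta)$. A step from inside $S$ then gains at least $c'/2$ in entropy, and a step from outside $S$ loses at most $\delta$. The sequence must leave $S$, and afterwards its entropy stays at least $H_*-2\delta$. Since $\delta$ is arbitrary, part 2 follows.

**Part 3.** Order the source and target words arbitrarily and take the quantile coupling. The target has $2^m$ atoms, so fewer than $2^m$ source words are split between several targets. These words have total mass at most $2^mq^{-2m}\le2^{-m}$. Given each of them, the total correlation of $Y$ is at most $d\log2$. All other source words contribute zero. ∎

### B.6 Proof of Theorem 3.6

By compactness and Theorem 3.2(3), it suffices to rule out a fixed point $\pi$ with $\mathrm{TC}(\pi)=0$. Such a coupling has the form
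$$\pi(\cdot\mid x)=\bigotimes_i\kappa_i(\cdot\mid x).$$
Write $x\to z$ if $\pi(x,z)>0$.

**Consistency of the kernels.** Row $z$ of $G_z$ is $\pi(z,\cdot)$, and column $z$ is $\pi(\cdot,z)$. Both are nonzero because the marginals have full support. Since $G_z$ has rank one, we get $\pi(z,z)>0$ and
$$\pi(x,y)\,\mathbf 1\{z\in[x,y]\}\,\pi(z,z)=\pi(x,z)\,\pi(z,y).$$
Thus, if $x\to z$, then $\pi(\cdot\mid z)$ is $\pi(\cdot\mid x)$ conditioned on $y^i=z^i$ at all positions where $z^i\ne x^i$. For product kernels, this means
$$\kappa_i(\cdot\mid z)=\begin{cases}\delta_{z^i}&\text{if }z^i\ne x^i,\\ \kappa_i(\cdot\mid x)&\text{if }z^i=x^i.\end{cases}\tag{12}$$
Moreover, $\kappa_i(x^i\mid x)>0$ for all $x$ and $i$, since $\pi(x,x)>0$.

**Each word has one terminal word.** Let $O_i(x)=\operatorname{supp}\kappa_i(\cdot\mid x)\setminus\{x^i\}$ if this set is nonempty, and let $O_i(x)=\{x^i\}$ otherwise. Every $z\in O(x):=\prod_iO_i(x)$ satisfies $x\to z$. By (12), it also satisfies $\pi(\cdot\mid z)=\delta_z$, and hence $\nu(z)\ge\mu(z)$.

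If $q=2$, then $O(x)$ is a single word. The same holds under the alternative assumption, because a product set with more than one element contains two adjacent words. Call this word $o(x)$.

**The terminal word is common to all words.** By (12), $x\to z$ implies $o(z)=o(x)$. So $\pi$ moves no mass between the level sets of $o$, and each level set $A$ satisfies $\mu(A)=\nu(A)$. By the second assumption, $o$ is constant.

**The target is a product.** Fix $x$ and $i$. Let $z$ agree with $x$ at position $i$ and with $o$ elsewhere. Then $x\to z$, so (12) gives $\kappa_i(\cdot\mid x)=\kappa_i(\cdot\mid z)$. The kernel $\kappa_i(\cdot\mid x)$ therefore depends only on $x^i$. Since $\mu$ is a product measure, so is $\nu$. This contradicts the first assumption. ∎
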